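\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\mH}{\mathcal H}
\newcommand{\bR}{\mathbb R}
\newcommand{\fM}{\mathfrak M}

\title{Inverse problem for the wave equation on general quantum graphs with a forcing set of controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}

We consider the inverse problem for the wave equation with a real $L^2$ potential on a finite connected metric graph, with Kirchhoff--Neumann conditions at the interior vertices and Dirichlet conditions at the boundary. Controls and observations are placed at certain active vertices and active ends of edges. We show that such a set gives exact controllability for every potential if and only if it has a combinatorial property called forcing. For a forcing set, the response operator in any time longer than the control time determines the topology of the graph, the lengths of the edges, the potential and the positions of the controls. The number of cycles and the lengths are arbitrary. In time longer than twice the total length, the potential is determined with Lipschitz stability on bounded sets of $L^1$. We also find, for every graph, the least number of Dirichlet controls with which all potentials can be identified when Neumann controls are allowed as well.

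\section{Introduction}

Inverse problems are one of the main reasons for studying controllability of the wave equation on graphs. For trees the two subjects fit together well. Controls at all but one of the boundary vertices give exact controllability \cite{DZ}. The response at those vertices determines the tree and the potential $q$ in the equation $u_{tt}-u_{xx}+q(x)u=0$; see \cite{AK} and the earlier papers \cite{B1,BW,Y}.

For graphs with cycles, boundary data are in general insufficient for either purpose. The control problem was solved by Avdonin and Zhao \cite{AZ}, who added Neumann controls at some interior vertices and Dirichlet (jump) controls at some ends of edges. Avdonin and Edward \cite{AE1} extended this result to non-smooth controls. It is natural to ask whether the same controls also identify the graph.

The results known to us on inverse problems with cycles are more special. For $q=0$, the spectrum determines a simple graph with rationally independent lengths \cite{GS,KN}. Graphs with commensurable lengths are studied in \cite{X}, where the potential is not recovered. Kurasov's magnetic boundary control \cite{K} recovers potentials from data that depend on magnetic fluxes, under non-resonance assumptions. The closest work is \cite{AE2}. There the lengths and the potential of one graph, a ring with two attached edges, are found from one boundary and one internal observation. Stability has been proved for trees \cite{Bo2} and for a graph with one cycle \cite{Bo1}.

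In this paper we answer the question for all finite connected graphs. We call an active set \emph{forcing} if Cauchy data can be propagated from it, edge by edge, over the whole graph. The single-track active sets of \cite{AZ,AE1} are forcing. We prove the following.
\begin{enumerate}
\item An active set gives exact controllability for every potential if and only if it is forcing (Theorem \ref{control}).
\item For a forcing set, the response operator in any time longer than the control time determines the metric graph, the potential and the positions of the controls (Theorem \ref{main}). This is the main result. It has no genericity assumption, and the competing graph need not be controllable.
\item For a forcing set, and in time longer than twice the total length, the map from the potential to the response is bi-Lipschitz on bounded sets of $L^1$ (Theorem \ref{stab}).
\item A graph with $\beta$ independent cycles and boundary $\Gamma$ has a forcing set with $r=\beta+\max(|\Gamma|-1,0)$ Dirichlet controls. With fewer than $r$ Dirichlet controls some potentials cannot be identified, whatever the lengths and however many Neumann controls are used (Theorem \ref{number}).
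\end{enumerate}

Several ideas come from earlier work. Forcing is a metric graph version of zero forcing, which is used for control and identification on discrete graphs in \cite{BM,MZC,MW}. Our removal of boundary edges follows the leaf peeling method of \cite{AK}. Our opening of cycles is analogous to the dissolution of vertices in \cite{K}, with internal controls in place of magnetic fields. The passage from finite to infinite time uses a form of the Blagoveshchenskii identity of the boundary control method \cite{B2}.

The plan is as follows. Section \ref{resp} introduces the system and its response operator. Section \ref{cont} defines forcing sets and relates them to controllability. The main theorem is proved in Section \ref{iden}, and stability in Section \ref{stability}. Section \ref{count} concerns the number of controls.

\section{The response operator}\label{resp}

\subsection{Preliminaries}

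Let $\Omega(V,E)$ be a finite connected metric graph with edges $e_j$ of lengths $l_j$, and with total length $L$. Loops and multiple edges are allowed. The boundary $\Gamma$ is the set of vertices of degree one, and it may be empty. Each edge has two {\bf ends}. If $h$ is an end at the vertex $v$, then $u_h$ denotes the value of $u$ at $h$, and $\partial u_h$ its derivative in the direction away from $v$.

Let $q\in\mH=L^2(\Omega)$ be real. Let $\mH^1$ be the space of continuous functions that are in $H^1$ on each edge and vanish on $\Gamma$, and let $\mH^{-1}$ be its dual. We denote by $A$ the self-adjoint operator $-d^2/dx^2+q$ with Dirichlet conditions on $\Gamma$ and Kirchhoff--Neumann conditions on $V\setminus\Gamma$.

An {\bf active set} consists of a set $V^*\subset V\setminus\Gamma$ of active vertices and a set $J^*$ of active ends. Its $m=|V^*|+|J^*|\ge1$ elements are labelled, and we call them {\bf channels}. We consider the problem
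\begin{align}
&u_{tt}-u_{xx}+q(x)u=0\ \text{ on the edges},\qquad u=0\ \text{ for }t\le0,\label{wave}\\
&u_h=g_v+f_h\ \text{ for every vertex $v$ and every end $h$ at $v$},\label{dc}\\
&-\sum_{h\text{ at }v}\partial u_h=f_v\ \text{ for }v\notin\Gamma,\qquad g_v=0\ \text{ for }v\in\Gamma.\label{nc}
\end{align}
Here $f_h=0$ for $h\notin J^*$ and $f_v=0$ for $v\notin V^*$, and the vertex values $g_v$ are among the unknowns. The $f_h$ are the Dirichlet controls and the $f_v$ are the Neumann controls. Up to the sign of $f_v$, this is the control system of \cite{AE1}. The {\bf response operator} is
$$
R^Tf=\big((\partial u_h)_{h\in J^*},\,(g_v)_{v\in V^*}\big)\big|_{(0,T)},\qquad f\in C_0^\infty((0,T);\bR^m).
$$

We call $S=(\Omega,q,V^*,J^*)$ a {\bf system}. A vertex of degree two with no channel at it is {\bf inert}. Inserting or suppressing inert vertices does not change the problem. Two systems are {\bf isomorphic} if, after inert vertices are suppressed, there is an isometry of the graphs that preserves the potential and each labelled channel.

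We use the control spaces of \cite{AE1}. Thus $S$ is exactly controllable in time $T$ if controls $f_h\in L^2(0,T)$ and $f_v\in H^1(0,T)'$ reach all of $\mH\times\mH^{-1}$, the final state being defined by transposition. Put $I=(-T/2,T/2)$. By duality, exact controllability is equivalent to the inequality
\begin{equation}\label{obs}
\|w(\cdot,0)\|_{\mH^1}+\|w_t(\cdot,0)\|_{\mH}\le C\,\mathcal O,\qquad
\mathcal O=\sum_{h\in J^*}\|\partial w_h\|_{L^2(I)}+\sum_{v\in V^*}\|w(v,\cdot)\|_{H^1(I)},
\end{equation}
for all finite energy solutions of $w_{tt}+Aw=0$.

Let $\lambda_n=\omega_n^2$ and $\varphi_n$ be the eigenvalues and real orthonormal eigenfunctions of $A$. Let $c_n\in\bR^m$ have the components $\partial(\varphi_n)_h$, $h\in J^*$, and $\varphi_n(v)$, $v\in V^*$. For $\lambda$ outside the spectrum and a constant vector $f$, the equation $-u''+qu=\lambda u$ has a unique solution $u^f_\lambda$ satisfying \eqref{dc} and \eqref{nc}. We write its observation as $M(\lambda)f$. Green's formula gives
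$$
\int_\Omega u^f_\lambda\varphi_n=\frac{c_n\cdot f}{\lambda_n-\lambda},\qquad
(\lambda-\mu)\int_\Omega u^f_\lambda u^{f'}_\mu=M(\lambda)f\cdot f'-f\cdot M(\mu)f'.
$$
Hence $M$ is symmetric, $\sum|c_n|^2/(1+\lambda_n^2)<\infty$, and
\begin{equation}\label{weyl}
M(\lambda)=M(\mu)+\sum_nc_nc_n^\top\Big(\frac1{\lambda_n-\lambda}-\frac1{\lambda_n-\mu}\Big).
\end{equation}
The operator $R^T$ is convolution with the distribution $k$, supported in $[0,\infty)$, whose Laplace transform is $M(-s^2)$. Knowing $R^T$ is the same as knowing $k$ on $(-\infty,T)$. The partial sums of \eqref{weyl} converge, with a common polynomial bound, on vertical lines where $\operatorname{Re}s$ is large. Their constant terms contribute multiples of the even distribution $\delta(t)$. Therefore, as distributions on $\bR$,
\begin{equation}\label{odd}
k_o(t):=k(t)-k(-t)=\sum_nc_nc_n^\top\,\frac{\sin\omega_nt}{\omega_n}.
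\end{equation}
The function $\sin(\omega t)/\omega$ is entire in $\omega^2$, so nonpositive eigenvalues need no separate treatment.

\subsection{The problem on an interval}

Let $-u''+qu=-s^2u$ on $(0,l)$. Then $(u(x),u'(x)/s)^\top=e^{sx}Y(x)(u(0),u'(0)/s)^\top$, where
\begin{equation}\label{dyson}
\begin{gathered}
Y(x)=Y^0(x)+\frac1s\int_0^xY^0(x-y)\begin{pmatrix}0&0\\q(y)&0\end{pmatrix}Y(y)\,dy,\\
Y^0(x)=\frac12\begin{pmatrix}1+e^{-2sx}&1-e^{-2sx}\\1-e^{-2sx}&1+e^{-2sx}\end{pmatrix}.
\end{gathered}
\end{equation}
Writing $Y_{ij}$ for the entries of $Y(l)$, we obtain
\begin{equation}\label{edge}
\frac{u'(0)}s=\frac{e^{-sl}u(l)-Y_{11}u(0)}{Y_{12}},\qquad
-\frac{u'(l)}s=\frac{e^{-sl}u(0)-Y_{22}u(l)}{Y_{12}}.
\end{equation}
As $s\to+\infty$ we have the standard asymptotics
\begin{equation}\label{asy}
Y_{12}=\tfrac12+o(1),\qquad Y_{11}/Y_{12}=1+o(1/s),\qquad Y_{22}/Y_{12}=1+o(1/s).
\end{equation}
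The Weyl function of the interval, with a Dirichlet condition at $l$, is $m_q(s)=-sY_{11}/Y_{12}$. We will use two published results.

\medskip\noindent
{\bf (S)} (Simon's local uniqueness theorem \cite{S}.) If $m_q(s)-m_{\tilde q}(s)=O(e^{-2s(l-\epsilon)})$ as $s\to+\infty$ for every $\epsilon>0$, then $q=\tilde q$ a.e.\ on $(0,l)$.

\medskip\noindent
{\bf (PT)} (P\"oschel and Trubowitz \cite{PT}.) Let $\mu_1<\mu_2<\cdots$ satisfy $\{\mu_\nu-(\pi\nu/l)^2\}\in\ell^2$. Let $\rho_\nu>0$, with $\rho_\nu=1$ for all large $\nu$. Then there is a real $q\in L^2(0,l)$ with Dirichlet eigenvalues $\mu_\nu$ whose normalized eigenfunctions satisfy $|\varphi_\nu'(l)/\varphi_\nu'(0)|=\rho_\nu$. The products $\varphi_\nu'(0)\varphi_\nu'(l)$ depend only on $l$ and the sequence of eigenvalues.

\section{Exact controllability on graphs}\label{cont}

\subsection{Geometric preliminaries}

\begin{definition}\label{forcing}
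An active set is {\bf forcing} if the edges can be listed as $e_1,\dots,e_{|E|}$, and each $e_j$ can be given an initial end $h_j$, at a vertex $v_j$, so that for every $j$:

(a) $v_j$ is a boundary vertex, or is active, or is an endpoint of an earlier edge;

(b) either $h_j$ is active, or $v_j\notin\Gamma$ and every other end at $v_j$ is active or belongs to an earlier edge.
\end{definition}

Condition (a) supplies the value at $h_j$, and condition (b) supplies the derivative. Neither involves the lengths. We call the other end of $e_j$ its final end. Given such a list, put $t_j=0$ if $v_j\in\Gamma\cup V^*$, and otherwise
$$
t_j=\min\{t_i+l_i:\ i<j,\ \text{the final end of $e_i$ is at }v_j\}.
$$
This set is nonempty, by (a) applied to the first edge that meets $v_j$. Let
$$
T_*=\max_j\,(t_j+l_j)\le L.
$$

\begin{example}
The single-track sets of \cite{AE1} are defined by an acyclic orientation. The interior sources are active, the ends at boundary sources are active, and at each interior vertex all outgoing ends but one are active. List the edges in an order of their tails that is compatible with the orientation. Then (a) and (b) hold, and $t_j$ is the length of a shortest directed path from a source to $v_j$.
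\end{example}

Suppressing an inert vertex preserves forcing. Indeed, by (a) the earlier of its two edges starts at its other endpoint, and the merged edge can take the place of that edge in the list.

\subsection{Controllability for all potentials}

\begin{thm}\label{control}
For a metric graph with an active set, the following are equivalent.

A) The active set is forcing.

B) For every real $q\in\mH$, the system is exactly controllable in some time.

C) For every real $q$ that is smooth on each closed edge, no eigenfunction of $A$ has zero observation.

\noindent If they hold, the system is exactly controllable in every time $T>2T_*$.
\end{thm}

\begin{proof}
Assume A. Let $T=2\tau$ with $\tau>T_*$. By density, it suffices to prove \eqref{obs} for finite sums of modes. Put $E_j(t)=\int_{e_j}(w_t^2+w_x^2+w^2)\,dx$. We use three standard estimates on one edge, which require no boundary conditions (compare \cite{DZ}). Multiplying the equation by $w_t$, and by a linear function times $w_x$, gives
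\begin{equation}\label{energy}
\Big|E_j'+2\sum_{h\text{ end of }e_j}(w_t)_h\,\partial w_h\Big|\le CE_j,\qquad
\int_{I'}\big((w_t)_h^2+(\partial w_h)^2\big)dt\le C\sup_{I'}E_j
\end{equation}
for both ends $h$ of $e_j$ and every interval $I'\subset I$. The third is the sidewise estimate. For $\alpha>l_j$, the function $F(x)=\int_{|t|<\alpha-x}(w_t^2+w_x^2+w^2)\,dt$ satisfies $F'\le(1+|q|)F$. Integrating in $x$ and using the first inequality in \eqref{energy}, we get
\begin{equation}\label{side}
F(l_j)+E_j(0)\le CF(0).
\end{equation}

Let $I_j=\{|t|<\tau-t_j\}$. We prove by induction on $j$ that
\begin{equation}\label{ind}
\|w(v_j,\cdot)\|_{H^1(I_j)}+\|\partial w_{h_j}\|_{L^2(I_j)}\le C\mathcal O.
\end{equation}
By \eqref{side} this gives $E_j(0)\le C\mathcal O^2$ for all $j$, which is \eqref{obs}. The bound on the first term follows from the definition of $t_j$ and from \eqref{side} on an earlier edge. The bound on the second is immediate if $h_j$ is active.

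Suppose $h_j$ is not active. By (b), every other inactive end at $v_j$ belongs to an earlier edge $e_i$. It is the final end of $e_i$, since otherwise (b) would fail for $i$. Let $P(j)$ be the set of these indices $i$. Define recursively
$$
D_j=\bigcup_{i\in P(j)}\big(\{i\}\cup D_i\big),\qquad\text{with }D_i=\emptyset\text{ if $h_i$ is active}.
$$
Let $\mathcal E=\sum_{i\in D_j}E_i$. By induction, $\mathcal E(0)\le C\mathcal O^2$. The ends of the edges $e_i$, $i\in D_j$, fall into disjoint groups of three kinds.
\begin{itemize}
\item A single active end $h_i$. Here $\partial w_{h_i}$ is observed.
\item An inactive end $h_i$ together with the final ends indexed by $P(i)$. These are all the inactive ends at $v_i$. They have the same $w_t$, and by the Kirchhoff condition the sum of their derivatives is minus a sum of observed derivatives.
\item The final ends indexed by $P(j)$. Here $w_t(v_j,\cdot)$ has already been estimated on $I_j$.
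\end{itemize}
Thus each group contributes to $\mathcal E'$ a product of two functions. One has norm at most $C\mathcal O$ in $L^2(I_j)$. By \eqref{energy}, the other has norm at most $C(\sup_{I_j}\mathcal E)^{1/2}$. Gronwall's inequality gives
$$
\sup_{I_j}\mathcal E\le C\mathcal O^2+C\mathcal O\,(\sup_{I_j}\mathcal E)^{1/2},
$$
so $\sup_{I_j}\mathcal E\le C\mathcal O^2$. By \eqref{energy}, the derivatives at all ends at $v_j$ other than $h_j$ are now bounded by $C\mathcal O$ in $L^2(I_j)$. The Kirchhoff condition gives \eqref{ind}. This proves B and the statement about the time.

Clearly B implies C. Suppose finally that A fails. Take a maximal list of edges satisfying (a) and (b), so that some edges remain unlisted. Call a vertex known if it is a boundary vertex, is active, or is an endpoint of a listed edge. By maximality, no unlisted end at a known vertex is active, and no known interior vertex has exactly one unlisted end. We assign nonzero Cauchy data $(y_h,\partial y_h)$ to the unlisted ends as follows:
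\begin{itemize}
\item $(1,0)$ at a vertex that is not known;
\item $(0,1)$ at a boundary vertex;
\item $(0,p_h)$ at a known interior vertex, where the $p_h$ are nonzero and have sum zero.
\end{itemize}
On each unlisted edge choose a smooth function $y$ with these data that is linear and nonconstant near each of its zeros. Then $q=y''/y$ is smooth. Put $y=q=0$ on the listed edges. The function $y$ is an eigenfunction of $A$ with eigenvalue $0$ and zero observation, so C fails.
\end{proof}

\section{Identification of the graph and the potential}\label{iden}

\begin{thm}\label{main}
Let $S$ be a system with a forcing active set. Let $T>T_0$, where $T_0$ is any time in which $S$ is exactly controllable; in particular, any $T>2T_*$ is allowed. Let $\tilde S$ be an arbitrary system with the same number of channels. If $\tilde R^T=R^T$, then $\tilde S$ is isomorphic to $S$.
\end{thm}

We first pass from $R^T$ to $M$. We then dismantle the two graphs together, by operations that can be read from $M$.

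\subsection{Continuation of the response}

\begin{prop}\label{extend}
If $S$ is exactly controllable in a time $T_0<T$ and $\tilde R^T=R^T$, then $\tilde M=M$.
\end{prop}

\begin{proof}
Let $\mathcal F_T$ be the space of odd functions in $C_0^\infty((-T/2,T/2);\bR^m)$. For $F\in\mathcal F_T$ put
$$
\hat F(\lambda)=\int F(t)\frac{\sin\sqrt\lambda\,t}{\sqrt\lambda}\,dt,\qquad
WF=\sum_n\big(c_n\cdot\hat F(\lambda_n)\big)\varphi_n\in\mH,
$$
and define $\tilde W$ in the same way for $\tilde S$. The function $G(t)=\int_{-\infty}^tF$ is also supported in $(-T/2,T/2)$, and $\int G(t)\cos\omega t\,dt=-\hat F(\omega^2)$. By \eqref{odd},
$$
(k_o*F)(t)=-\sum_nc_nc_n^\top\hat F(\lambda_n)\cos\omega_nt,\qquad\text{so}\qquad
\|WF\|^2=\int G\cdot(k_o*F)\,dt.
$$
The last integral involves $k_o$ only on $(-T,T)$, where $k_o=\tilde k_o$. Hence $\|WF\|=\|\tilde WF\|$.

The set $W\mathcal F_{T_0}$ is dense in $\mH$. Indeed, let $y$ be orthogonal to it, and let $w$ be the free solution with initial data $(0,y)$. Its observation is odd in $t$ and annihilates $\mathcal F_{T_0}$, so it vanishes on $(-T_0/2,T_0/2)$. By \eqref{obs}, $y=0$. Thus $WF\mapsto\tilde WF$ extends to an isometry $U$ of $\mH$ into $\tilde{\mH}$.

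Let $F\in\mathcal F_{T_0}$ and $|t|<(T-T_0)/2$. Then $F_t=\frac12(F(\cdot+t)+F(\cdot-t))$ belongs to $\mathcal F_T$, and $\hat F_t(\lambda)=\cos(t\sqrt\lambda)\hat F(\lambda)$. By density,
$$
U\cos(t\sqrt A)=\cos\big(t\sqrt{\tilde A}\big)\,U\qquad\text{for }|t|<(T-T_0)/2.
$$
It follows that $U$ maps $\ker(A-\lambda)$ into $\ker(\tilde A-\lambda)$. So for every real $\lambda$, the projections of $WF$ and of $\tilde WF=UWF$ on these two kernels have the same norm. Since $\hat F(\lambda)$ can be any vector in $\bR^m$,
$$
\sum_{\lambda_n=\lambda}c_nc_n^\top=\sum_{\tilde\lambda_n=\lambda}\tilde c_n\tilde c_n^\top .
$$
By \eqref{weyl}, $M-\tilde M$ is constant, so $k-\tilde k$ is a constant matrix times $\delta(t)$. This matrix is zero because $k=\tilde k$ on $(-\infty,T)$.
\end{proof}

\subsection{Vertex relations}

In the rest of this section we allow disconnected systems, provided that every component has a channel. For a solution of $-u''+qu=-s^2u$, \eqref{dc}, \eqref{nc}, we use the normalized inputs $a$ and outputs $b$:
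$$
a_h=u_h-g_v,\qquad a_v=-\frac1s\sum_{h\text{ at }v}\partial u_h,\qquad b_h=\frac{\partial u_h}s,\qquad b_v=g_v.
$$
Then $b=N(s)a$ with the symmetric matrix $N(s)=s^{-1}DM(-s^2)D$. Here $D$ is diagonal, with entry $1$ for an end and $s$ for a vertex. Let $d_v$ be the degree of $v$. Put $\kappa_v=1/d_v$ for $v\notin\Gamma$, and $\kappa_v=0$ for $v\in\Gamma$.

\begin{lemma}\label{local}
A) As $s\to+\infty$, we have $N(s)=N^\infty+o(1/s)$. The entries of $N^\infty$ between channels at different vertices are zero. For channels at the same vertex $v$,
$$
N^\infty_{vv}=\kappa_v,\qquad N^\infty_{hv}=-\kappa_v,\qquad N^\infty_{hh'}=\kappa_v-\delta_{hh'}.
$$

B) Let $\gamma$ be an active end at a boundary vertex. Let its edge have length $l$, with the other end $\bar\gamma$ at the vertex $z$. Let $u$ be the solution with $a_\gamma=1$ and all other inputs zero. Then $e^{sl}u_{\bar\gamma}\to2\kappa_z$, and for every channel $i\ne\gamma$,
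$$
\lim_{s\to+\infty}e^{sl}N_{i\gamma}(s)=
\begin{cases}
2\kappa_z,& i=z,\\
2-2\kappa_z,& i=\bar\gamma,\\
-2\kappa_z,& i\text{ is another end at }z,\\
0,&\text{otherwise}.
\end{cases}
$$
\end{lemma}

\begin{proof}
Substitute \eqref{dc} and \eqref{edge} in \eqref{nc}. By \eqref{asy}, the interior vertex values satisfy
\begin{equation}\label{system}
\big(\operatorname{diag}(d_v)+o(1/s)\big)g=\Big(a_v-\sum_{h\text{ at }v}a_h\Big)_{v\notin\Gamma}+o(1/s)\,a.
\end{equation}
Also $b_h=-(g_v+a_h)+o(1/s)a$. This gives A. In part B, if $z\notin\Gamma$, the right side of \eqref{system} is exactly $e^{-sl}/Y_{12}$ at $z$ and zero elsewhere. If $z\in\Gamma$, it is zero. Hence $e^{sl}g_z\to2\kappa_z$, and $e^{sl}g_v\to0$ for $v\ne z$. The remaining limits follow from \eqref{edge}.
\end{proof}

By part A, $M_{ii}(-s^2)$ tends to $0$ if the channel $i$ is a vertex, and to $-\infty$ if it is an end. So $M$ determines $D$ and $N$. It then determines which channels sit at a common vertex, and the degree of that vertex.

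We define two operations on a system.

\medskip\noindent
{\bf Detaching.} Let $h$ be an active end at an active vertex $v$. Separate $h$ from $v$, so that it becomes an active end at a new boundary vertex. All labels are kept.

\medskip\noindent
{\bf Peeling.} Let $\gamma,\bar\gamma,z$ be as in Lemma \ref{local}B, and let $e$ be the edge of $\gamma$. Delete $e$, its boundary vertices and the channels at its ends. If $z\notin\Gamma$, make $z$ an active vertex with the label of $\gamma$, and discard its former label if it was already active.

\medskip\noindent
If an operation leaves the active vertex $v$ or $z$ with degree one, we complete it by a {\bf conversion}. The vertex becomes a boundary vertex. Its only end becomes active and takes the label of the vertex, and any former label of that end is discarded.

We denote the resulting system by $S'$. The operations create no inert vertices, and every component of $S'$ has a channel.

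\begin{lemma}\label{comb}
If $S$ is nonempty and its active set is forcing, then one of the operations applies to $S$. After any operation the active set is again forcing.
\end{lemma}

\begin{proof}
Apply (a) and (b) to $e_1$. Either $v_1\in\Gamma$ and $h_1$ is active, or $v_1$ is an active vertex with an active end. This proves the first statement.

For the second, keep the same list, omitting the peeled edge if there is one. A vertex that loses an end is afterwards active or a boundary vertex, so (a) is preserved. Surviving active ends remain active, ends at new boundary vertices are active, and no vertex gains an end. So (b) is preserved.
\end{proof}

\begin{lemma}\label{reduce}
Suppose the same operation, affecting the same labels in the same way, is applied to $S$ and $\tilde S$. For peeling, suppose also that the two edges have the same length and potential. Then
\begin{equation}\label{congr}
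N'-\tilde N'=Q^\top(N-\tilde N)\tilde Q,\qquad Q=Q_1+Q_2N',\quad\tilde Q=Q_1+Q_2\tilde N'.
\end{equation}
The entries of $Q_1$ and $Q_2$ are $0$, $\pm1$ or, for peeling an edge of length $l$, of the form $\pm e^{sl}Y_{ij}$.
\end{lemma}

\begin{proof}
To each solution for $S'$, with data $(a',b')$, we associate a solution for $S$, with data $(a,b)$. We do the same for $\tilde S$. We check that the pairing
$$
b\cdot\tilde a-a\cdot\tilde b=a\cdot(N-\tilde N)\tilde a
$$
is the same before and after each step. Discarded channels will have zero input, so they do not contribute.

For a conversion at $v$, keep the function $u$ and let $g_v$ be its value at the only end. Then $(a_v,b_v)=(-b',a')$ in this channel, and the pairing is preserved.

For detaching, keep $u$ and $g_v$. The outputs are unchanged, while
$$
a_h=a_h'-b_v',\qquad a_v=a_v'-b_h'.
$$
The additional terms in the pairing cancel.

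For peeling, identify $e$ with $(0,l)$, with $\gamma$ at $0$. If $z\in\Gamma$, extend $u$ by zero to $e$. Otherwise, extend it by the solution on $e$ with
$$
u(l)=b_z',\qquad -u_x(l)/s=a_z'.
$$
Then the inputs of $S$ at $z$ and at $\bar\gamma$ vanish, and $a_\gamma=u(0)=e^{sl}(Y_{22}b_z'+Y_{12}a_z')$. The Wronskian of $u$ and $\tilde u$ is constant on $e$, so
$$
b_\gamma\tilde a_\gamma-a_\gamma\tilde b_\gamma=s^{-1}(u_x\tilde u-u\tilde u_x)(l)=b_z'\tilde a_z'-a_z'\tilde b_z'.
$$

In all cases $a=Q_1a'+Q_2b'=Qa'$ and $\tilde a=\tilde Q\tilde a'$. Equality of the pairings gives \eqref{congr}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Proposition \ref{extend}, $M=\tilde M$. Hence the channels have the same types and $N=\tilde N$. Suppress all inert vertices. We prove, for possibly disconnected systems without inert vertices, that $N=\tilde N$ implies that $\tilde S$ is isomorphic to $S$ whenever the active set of $S$ is forcing.

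We use induction on the number of edges of $S$ plus the number of ends at its interior vertices. Each operation decreases this number. If $S$ is empty, then $\tilde S$ has no channels and is empty too. Otherwise, one of the operations applies to $S$ by Lemma \ref{comb}.

Case 1: an end $h$ can be detached from a vertex $v$ of $S$. By Lemma \ref{local}A, the vertex of $\tilde S$ with the label of $v$ has the same degree as $v$ and carries the same labels. So the same operation applies to $\tilde S$.

Case 2: an active boundary end $\gamma$ can be peeled in $S$. By Lemma \ref{local}A, $\gamma$ is also a boundary end in $\tilde S$. Let $l$ be the smaller of the lengths of the two edges that begin at $\gamma$. If one edge is longer, insert an inert vertex in it at distance $l$ from $\gamma$. Let $z$ and $\tilde z$ be the vertices at distance $l$, and let $u$ and $\tilde u$ be the solutions of Lemma \ref{local}B. By \eqref{edge},
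\begin{equation}\label{first}
sN_{\gamma\gamma}=m_q+\frac{se^{-sl}u(l)}{Y_{12}}=m_q+O(se^{-2sl}),
\end{equation}
and similarly for $\tilde S$. By (S), $q=\tilde q$ on $(0,l)$.

The functions $u$ and $\tilde u$ have the same Cauchy data at $0$, so $u(l)=\tilde u(l)$. Lemma \ref{local}B now gives $\kappa_z=\kappa_{\tilde z}$, so $z$ and $\tilde z$ have the same degree. The channels at $z$ are exactly those for which the limit in that lemma is nonzero. Among the ends, only $\bar\gamma$ gives a positive limit. Therefore $z$ and $\tilde z$ carry the same labels in the same way. In particular, if one of them is inert then so is the other. At most one vertex was inserted, so none was, and the two edges have equal length. Thus the same peeling applies to $S$ and $\tilde S$.

In both cases Lemma \ref{reduce} gives $N'=\tilde N'$. By Lemma \ref{comb} and the inductive hypothesis, $\tilde S'$ is isomorphic to $S'$. The system $S$ is recovered from $S'$ by undoing the operation. In Case 1 we glue together two labelled points. In Case 2 we attach the edge $e$ at a labelled point, or add it as a separate component. In both cases we restore the discarded labels. We have shown that these steps are the same for $S$ and $\tilde S$, so the isomorphism extends. \hfill$\Box$

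\begin{remark}
The time $2T_*$ cannot be lowered in general. Join $v$ to $z$ by $n\ge2$ parallel edges, and attach at $z$ a boundary edge longer than each of them. Make $v$ and $n-1$ of its ends active. Then $T_*$ is the distance from $v$ to the boundary vertex. If $T<2T_*$, finite speed of propagation shows that $R^T$ does not depend on $q$ near that vertex.
\end{remark}

\begin{remark}
If there are no active vertices, then $M(-s^2)=sN^\infty+o(1)$, so the spectral data $\{\lambda_n,c_n\}$ determine $M$ by \eqref{weyl}. Among such systems, one with a forcing set is therefore determined by its spectral data. The two observations used in \cite{AE2} form a forcing set of this kind.
\end{remark}

\section{Stability}\label{stability}

Let $\mathcal D$ be the operator that differentiates in $t$ the components belonging to vertices and leaves the others unchanged. For two systems whose channels have the same types, put
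$$
\Delta_T=\sup\big\{\|\mathcal D(R^T-\tilde R^T)\mathcal Df\|_{L^1(0,T)}:\ f\in C_0^\infty((0,T);\bR^m),\ \|f\|_{L^1}\le1\big\}\in[0,\infty].
$$

\begin{thm}\label{stab}
Let $S$ have a forcing active set, and let $T>2L$. Let $\tilde S$ be any system whose channels have the same number and types as those of $S$.

A) If $\Delta_T<\infty$, then the two metric graphs with their active sets are isomorphic.

B) Suppose they are isomorphic, and identify them. If $\|q\|_{L^1},\|\tilde q\|_{L^1}\le B$, then
$$
C^{-1}\|q-\tilde q\|_{L^1(\Omega)}\le\Delta_T\le C\|q-\tilde q\|_{L^1(\Omega)}.
$$
Here $C$ depends only on the metric graph, the active set, $T$ and $B$.
\end{thm}

\begin{proof}
Let $\fM$ be the Banach algebra of Laplace transforms $X$ of measures $\mu$ on $[0,\infty)$, with norm $\|X\|=\int e^{-\sigma t}d|\mu|$, where $\sigma\ge1$ will be chosen. We call $\mu$ the kernel of $X$. Let $|X|_T$ be the same integral over $[0,T)$, so that $|XZ|_T\le|X|_T\|Z\|$. For matrices we sum over the entries.

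The transfer function of $\mathcal DR^T\mathcal D$ is $sN$. Testing on approximate identities shows that $\Delta_T$ is finite exactly when the kernel of $s(N-\tilde N)$ is a finite measure on $(-\infty,T)$. In that case $\Delta_T$ is comparable to $|s(N-\tilde N)|_T$.

\emph{Step 1: the direct problem.} Call a family $X(q)\in\fM$ \emph{regular} if, for potentials of $L^1$ norm at most $2B$,
$$
\|X(q)\|\le C,\qquad \|s(X(q)-X(\tilde q))\|\le C\|q-\tilde q\|_{L^1}.
$$
Sums, products and uniformly bounded inverses of regular families are regular. We have $\|1/s\|=1/\sigma$, and the entries of $Y^0(x)$ have norm at most one. Iterating \eqref{dyson} shows that the entries of $Y(x)$ are regular, uniformly in $x$ and $\sigma$. It also shows that $\|Y_{ij}-\frac12\|\to0$ as $\sigma\to\infty$, uniformly in $q$.

For large $\sigma$, therefore, each $Y_{12}$ and the matrix of the system \eqref{system} are invertible over $\fM$ by Neumann series. Hence $N$ is regular. We fix $\sigma$ so that this holds for all of the finitely many graphs that occur in the proof. Regularity of $N$ is the upper bound in B.

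Let $N_0$ and $\tilde N_0$ correspond to zero potentials. They are power series in the exponentials $e^{-sl_j}$, so their kernels are locally finite sums of point masses. By regularity, $s(N-N_0)$ and $s(\tilde N-\tilde N_0)$ have measures as kernels. If $\Delta_T<\infty$, the derivative of the kernel of $N_0-\tilde N_0$ is therefore a measure on $(-\infty,T)$. This is possible only if that kernel vanishes there. Since $T>2T_*$, Theorem \ref{main} with zero potentials proves A.

\emph{Step 2: a boundary edge.} Let $e=(0,l)$ begin at an active boundary end $\gamma$. We claim that
\begin{equation}\label{one}
\|q-\tilde q\|_{L^1(e)}\le C\,|s(N-\tilde N)|_{2l}.
\end{equation}
In \eqref{first} we have $u(l)\in e^{-sl}\fM$, by \eqref{system}. So $s(N-\tilde N)_{\gamma\gamma}$ and $m_q-m_{\tilde q}$ have the same kernel on $[0,2l)$. Let $\psi$ be the solution on $e$ with $\psi(0)=1$ and $\psi(l)=0$, and define $\tilde\psi$ similarly. With $p=q-\tilde q$, Green's formula gives
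$$
m_q-m_{\tilde q}=-\int_0^lp(x)\psi(x)\tilde\psi(x)\,dx.
$$
The function $e^{sx}\psi(x)$ is the quotient of the entries $Y_{12}$ for the intervals $(x,l)$ and $(0,l)$. It is thus regular, uniformly in $x$. Hence
$$
\psi\tilde\psi=\psi_0^2+s^{-1}e^{-2sx}X_x,\qquad\|X_x\|\le C,\qquad
\psi_0=\frac{e^{-sx}-e^{-s(2l-x)}}{1-e^{-2sl}}.
$$
On $[0,2l)$ the kernel of $\psi_0^2$ is $\delta(t-2x)$, and the kernel of $X_x/s$ is a uniformly bounded function $K(x,t)$. So on this interval the kernel of $m_q-m_{\tilde q}$ is
$$
-\tfrac12\,p(t/2)-\int_0^{t/2}p(x)K(x,t-2x)\,dx.
$$
It follows that $\Phi(y)=\int_0^y|p|$ satisfies $\Phi(y)\le C|s(N-\tilde N)|_{2l}+C\int_0^y\Phi$. Gronwall's inequality gives \eqref{one}.

\emph{Step 3: induction.} We prove that
$$
\|q-\tilde q\|_{L^1(\Omega)}\le C\eta,\qquad\eta=|s(N-\tilde N)|_{2L},
$$
by induction along a sequence of operations that dismantles $S$. For detaching, $Q$ and $\tilde Q$ are bounded in $\fM$. Then \eqref{congr} gives $|s(N'-\tilde N')|_{2L}\le C\eta$.

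For peeling an edge $e$ of length $l$, estimate \eqref{one} bounds $q-\tilde q$ on $e$ by $C\eta$. Replace $\tilde q$ by $q$ on $e$. By Step 1 this increases $\eta$ by at most a constant factor, and it does not change $\tilde S'$. Lemma \ref{reduce} now applies. Since $e^{-sl}Q$ and $e^{-sl}\tilde Q$ are bounded in $\fM$,
$$
|s(N'-\tilde N')|_{2(L-l)}=e^{2\sigma l}\,|e^{-2sl}s(N'-\tilde N')|_{2L}\le C\eta.
$$
The total length of $S'$ is $L-l$, so the inductive hypothesis completes the proof.
\end{proof}

\section{The number of controls}\label{count}

Let $\beta=|E|-|V|+1$, and put
$$
r=\beta+\max(|\Gamma|-1,0).
$$
This is the number of independent cycles after all boundary vertices are identified. A bridge is an edge that lies on no cycle. The components that remain when all bridges are deleted will be called {\bf pieces}. A {\bf dead end} is a piece that contains a cycle and meets at most one bridge. Let $r_0$ be the number of dead ends. Inserting vertices of degree two changes neither $r$ nor $r_0$, so the next theorem also covers controls placed inside the edges.

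\begin{thm}\label{number}
A) Every graph has a forcing set with exactly $r$ active ends and at most $r_0$ active vertices.

B) Suppose that the edges of some cycle, or of some path joining two boundary vertices, have no active end. This is always the case if $|J^*|<r$. Then, for any lengths and any $V^*$, there are arbitrarily large finite families of potentials that give pairwise non-isomorphic systems with the same $R^T$ for all $T$.

C) If all interior vertices are active and there is no cycle or path as in B, then the active set is forcing.
\end{thm}

\begin{proof}
A) Choose a root vertex $v_0$, taking it in $\Gamma$ if $\Gamma\ne\emptyset$. The pieces and bridges of any connected subgraph containing $v_0$ form a rooted tree. Call a piece terminal if it has no children in this tree. A terminal piece of $\Omega$ is either a boundary vertex other than $v_0$ or a dead end. Activate the ends at $\Gamma\setminus\{v_0\}$ and one vertex in each dead end.

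We now list the edges, activating further ends as we go. Known vertices are defined as in the proof of Theorem \ref{control}. While unlisted edges remain, we maintain the following property: they form a connected graph containing $v_0$, and each terminal piece of this graph contains a known vertex. Take a terminal piece $K$ and a known vertex $v\in K$.

If $K$ has no edges, then $v\ne v_0$, and $v$ has exactly one unlisted end. This end satisfies (a) and (b), and we list its edge. If the parent piece becomes terminal, it contains the other endpoint of this edge, which is now known.

If $K$ has edges, choose an edge $e$ of $K$ from $v$ to some vertex $z$. Activate its end at $v$, and list $e$. The graph $K\setminus e$ is connected, and each of its bridges separates $v$ from $z$. So its pieces form a chain with $v$ and $z$ in the extreme pieces. Only the extreme pieces can be terminal, and both $v$ and $z$ are known.

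The second kind of step lowers the number of independent cycles by one, and the first kind does not change it. Hence exactly $\beta$ further ends are activated.

B) If $|J^*|<r$, the edges without active ends contain a cycle of the graph with the boundary identified. This proves the statement about $|J^*|$.

Orient the given cycle or path, and fix $n\ge1$. On each of its edges choose a Dirichlet spectrum as in (PT) that begins with $\mu_\nu=\nu$, $\nu\le n$. For $\epsilon\in\{\pm1\}^n$, use (PT) to choose a potential $q^\epsilon$ on this edge with that spectrum and with
$$
\varphi_\nu'(0)^2-\varphi_\nu'(l)^2=\epsilon_\nu\quad(\nu\le n),\qquad\varphi_\nu'(0)^2=\varphi_\nu'(l)^2\quad(\nu>n).
$$
This is possible because $\pi_\nu=\varphi_\nu'(0)\varphi_\nu'(l)\ne0$ is fixed while the ratio $\rho_\nu$ is free. For $\nu\le n$ the two squares equal $(\pi_\nu^2+\frac14)^{1/2}\pm\epsilon_\nu/2$. Apply \eqref{weyl} to this single edge with both ends active. The matrix that takes the two end values to the two derivatives has the form
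\begin{equation}\label{flip}
M_e^\epsilon(\lambda)=M_e^0(\lambda)+\frac12\sum_{\nu=1}^n\frac{\epsilon_\nu}{\nu-\lambda}\begin{pmatrix}1&0\\0&-1\end{pmatrix},
\end{equation}
with $M_e^0$ independent of $\epsilon$. No constant depending on $\epsilon$ appears, since $M_e^\epsilon(-s^2)=-sI+o(1)$ by \eqref{asy}. Put $q^\epsilon=0$ on all other edges.

At each interior vertex of the cycle or path, one of its edges ends and the next begins. Both ends have the value $g_v$, since neither is active. Hence the terms containing $\epsilon$ in \eqref{flip} cancel in \eqref{nc}. The equations for the vertex values are thus independent of $\epsilon$, and so are the solutions on all other edges. Therefore the $2^n$ distinct potentials $q^\epsilon$ give the same $M$, and hence the same $R^T$. The group of isometries preserving the channels is finite, so the number of isomorphism classes tends to infinity with $n$.

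C) Condition (a) holds at every vertex. First list the edges that have an active end, starting each at such an end. The remaining edges form a forest in which each tree contains at most one boundary vertex. Each nontrivial tree therefore has a leaf that is an interior vertex of $\Omega$, and the remaining end at this leaf satisfies (b). List its edge and repeat.
\end{proof}

For a single loop, the construction in B is the sign ambiguity familiar from the periodic inverse problem; see \cite{K}. The condition on cycles and paths is also the one that governs control from open subsets of a graph \cite{ADJL}.

By Theorems \ref{main} and \ref{number}, $r$ is the least number of Dirichlet controls in an active set that identifies the system for every potential. When all interior vertices are active, parts B and C give a necessary and sufficient condition on the placement of these controls. The least total number of controls lies between $r$ and $r+r_0$. It therefore equals $r$ for every graph without dead ends, and for trees this is the familiar $|\Gamma|-1$. We have not determined the least total number when $r_0>0$, and we do not claim that forcing is necessary for identification in general.

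\begin{example}
The graph in Figure 1 of \cite{AE1} has $21$ edges, $13$ vertices, three boundary vertices and two dead ends. Thus $r=11$ and $r_0=2$. For all lengths and potentials it is identified by the $14$ controls used there, and also by $11$ Dirichlet and $2$ Neumann controls. No active set with only $10$ Dirichlet controls identifies all potentials on it.
\end{example}

\end{document}
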